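\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{Def}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Downlink Price of Label Privacy in Convex Federated Split Learning without Label Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split learning without label sharing keeps the labels on the workers and most of the model on the server, and pays for this with extra downlink traffic. We determine how much accuracy that traffic can buy under a formal privacy guarantee. We consider convex Lipschitz empirical risk minimization in arbitrary dimension, with $D$ samples, $C$ classes and $K$ workers of equal size. Only the server knows the model, and it sends $\tau\ge1$ bits per sample and class. Uplink and interaction are unlimited. The labels, but not the features, must be $(\eps,\delta)$-differentially private, with $\eps\le1$ and $\delta\le(\eps/C)^5$. We prove that, up to logarithmic factors, the minimax excess risk is at least
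\[
\min\Big\{1,\ \frac{\sqrt C}{\eps\sqrt D},\ (\tau D)^{-1/4}+(\tau\eps^2D^2)^{-1/6}+K^{1/4}(\eps D)^{-1/2}\Big\}.
\]
We give protocols that match this bound, up to logarithmic factors, whenever $K$ or $C$ is bounded. In general the remaining gap is at most $\min\{K^{1/6},\sqrt C\}$. In particular, for all $K$ and $C$, no protocol improves on sharing randomized labels by more than a logarithmic factor in the worst case while $\tau\le\eps^4D/C^2$. The lower bound holds for softmax regression on a frozen server-side feature map. Its main tool is a van Trees inequality in which the directions that the server has learned are removed adaptively.
\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{fl} sends the whole model to each worker. Split learning (SL) \cite{sl} leaves most of the model on a server and exchanges intermediate results instead. The hybrid federated split learning (HFSL) framework of Yin, Chen and Tao \cite{hfsl} lets each worker choose between the two. A worker that splits keeps both the input and the output layers, so that its labels are never transmitted. This choice shapes the whole system. It adds a download of features and an upload of gradients to each iteration, and the pipeline of \cite{hfsl} is designed to hide the resulting idle time.

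Keeping a label on the worker does not by itself protect it, because returned gradients can reveal it \cite{leak,exploit}. Once a formal guarantee is required, there are two natural reference points. A worker can share randomized labels, which needs no downlink. Alternatively, it can download the model and act as a trusted curator of its data, as in FL. The second option can be more accurate by a factor polynomial in the number of classes and in the inverse privacy parameter.

Splitting without label sharing lies between these points: the worker learns about the model only through a limited downlink. This raises the question behind the design in \cite{hfsl}. \emph{At the same level of label privacy, how much must the server send before keeping the labels is better than sharing randomized ones, and how much before it is as good as FL?} We study this question for convex losses, over all protocols.

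\subsection{Related Work}
Label leakage in SL and defenses against it are studied in \cite{leak,exploit,tpsl}. The defense in \cite{tpsl} perturbs the returned gradients and is differentially private. These works analyze particular attacks and mechanisms, and do not give the best accuracy attainable with a given downlink.

For convex learning with label differential privacy (DP) \cite{labeldp}, the two reference points are well understood. Chua \emph{et al.} \cite{chua} show that locally randomized labels give excess population risk of order $\sqrt C/(\eps\sqrt D)$ for $\eps\le1$, and that this is optimal for large $D$. Ghazi \emph{et al.} \cite{semi} show that one curator who knows the loss attains excess empirical risk $\tilde O((\eps D)^{-1/2})$, and they give a nearly matching lower bound. These are the closest earlier results. The case of a single message from the label holder is formulated in \cite{oblivious}, and the role of interaction in private vertical linear regression is studied in \cite{auddy}. To our knowledge, the dependence of the optimal risk on the downlink budget has not been determined.

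Our proofs use several earlier ideas. Two-party DP is related to communication complexity in \cite{mcgregor}. Fisher information bounds combined with the van Trees inequality \cite{gill} are standard in private estimation \cite{barnes}. One of our estimates is a second-moment, multiclass version of the tensorization argument of Hadar \emph{et al.} \cite{hadar}. Removing coordinates or directions on which a protocol has concentrated is the idea of density restoration \cite{gpw} and of the clean-up step in \cite{girish}. Those arguments treat independent inputs. Here the inputs are correlated, and we find the directions by simulating the workers on samples from the server's posterior. Our protocols build on private multiplicative weights \cite{hr,semi}, noisy scalar feedback \cite{dpzero}, hyperplane rounding \cite{gw} and geometry-adapted linear mechanisms \cite{ntz}.

\subsection{Contributions and Outline}
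All results concern convex Lipschitz losses, workers of equal size, label privacy with $\eps\le1$ and $\delta\le(\eps/C)^5$, and a downlink of $\tau CD$ bits with $\tau\ge1$. They are worst-case statements over models known only to the server. The contributions are as follows.
\begin{itemize}
\item We prove the lower bound displayed in the abstract for every protocol, with no restriction on the uplink or on the order of messages (Theorem \ref{thm:lower}). It therefore covers pipelining, compression and mixtures of workers that do and do not split.
\item We design two protocols in which the server sends one bit per class for each sample of a minibatch, and a worker returns one noisy scalar (Theorem \ref{thm:upper}). Together with label randomization, the first matches the lower bound for bounded $K$ and all $C$, and the second for bounded $C$ and all $K$, up to logarithmic factors.
\item We locate both ends of the trade-off, up to logarithmic factors (Corollary \ref{cor}). Sharing randomized labels is optimal when $\tau\le\eps^4D/C^2$ or $K\ge C^2/\eps^2$. For a single worker, the curator's accuracy, when it is better than that of randomized labels, requires a downlink of order $\eps CD^2$, and this amount suffices.
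\end{itemize}

Section \ref{sys} gives the system model. Section \ref{lower} presents the lower bound and Section \ref{alg} the protocols. Section \ref{trade} combines them, and Section \ref{con} concludes. Proofs are in the appendices.

\section{System Model}\label{sys}
We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The norm $\|\cdot\|$ is the Euclidean or the operator norm, and $P_S$ is the orthogonal projection onto $S$. Information is measured in nats.

\subsection{Federated Split Learning without Label Sharing}
There are $D$ samples $(x_i,y_i)$ with labels in a set of $C\ge2$ classes. Each of $K$ workers owns $D/K$ of them. The features $x_i$, for example the outputs of frozen input layers, are available to all parties. The label $y_i$ is known only to its owner. The server alone knows the model, that is, the loss $f(x,c;w)$ for parameters $w$ in the unit ball of $\R^d$. It seeks to minimize
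\begin{equation}
F(w)=\frac1D\sum_{i=1}^D f(x_i,y_i;w).
\end{equation}

A \emph{protocol} is a finite sequence of messages, in which the messages so far determine the next sender. Every party hears every message. The parties have independent private coins, and they also have public coins. Workers may send messages of any length. The server sends at most $W$ bits in total and then outputs $\hat w$ in the unit ball. We put
\begin{equation}
\tau=\frac{W}{CD}.
\end{equation}
Thus $\tau$ counts passes over the data at one bit per logit. Any layers that a worker downloads count towards $W$. The \emph{transcript} $\Pi$ consists of all messages and public coins.

\begin{Def}
(Label privacy) A protocol is $(\eps,\delta)$-label private if, for every loss and features, every pair $y,y'$ differing in one label, and every event $G$,
$\Pr_y(\Pi\in G)\le e^{\eps}\Pr_{y'}(\Pi\in G)+\delta$.
\end{Def}

\subsection{Problem Formulation}
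The quantity of interest is the minimax excess risk
\begin{equation}
\alpha^\star=\sup_{d\ge1}\ \inf_{\text{protocols}}\ \sup_{f,x,y}\ \E\Big[F(\hat w)-\min_{\|w\|\le1}F(w)\Big],
\end{equation}
where protocols are $(\eps,\delta)$-label private with downlink at most $W$, and $f$ satisfies Assumption \ref{a1} below. Our bounds are expressed through
\begin{equation}\label{params}
\Lambda=\frac{\eps^2D}{C},\qquad
d_0=\min\Big\{\sqrt{\tau D},\ (\tau\eps^2D^2)^{1/3},\ \frac{\eps D}{\sqrt K}\Big\},\qquad
\lambda=\ln\frac{2C}{\eps}.
\end{equation}
The expression in the abstract is within a constant factor of $\Phi=\max\{1,\Lambda,d_0\}^{-1/2}$.

\section{Lower Bound for Splitting without Label Sharing}\label{lower}
\subsection{Assumptions}
\begin{assumption}\label{a1}
(Convex Lipschitz loss) Each $f(x,c;\cdot)$ is convex and $1$-Lipschitz. We write $\nabla f$ for a fixed choice of subgradient of norm at most $1$.
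\end{assumption}
\begin{assumption}\label{a2}
(Privacy and downlink) $0<\eps\le1$, $0<\delta\le(\eps/C)^5$ and $\tau\ge1$.
\end{assumption}

\subsection{Hard Instance}
Let $C'=\lfloor C/2\rfloor$, and name $2C'$ of the classes $(j,s)$ with $j\le C'$ and $s=\pm1$. Let $V$ be a $DC'\times d$ standard Gaussian matrix with rows $v_{ij}$, and put $\bar v_{ij}=v_{ij}/\|v_{ij}\|$. Take $x_i=i$. Give class $(j,s)$ of sample $i$ the logit $\frac s2\ip{\bar v_{ij}}{w}$, and give the remaining class, if any, the logit $0$. Let $f$ be the softmax cross-entropy, which satisfies Assumption \ref{a1}. The server knows $V$.

Draw $\theta$ independently from the uniform distribution $\pi$ on the unit sphere, and put $u=V\theta$. Given $(V,\theta)$, the labels $y_i=(j_i,s_i)$ are independent, with
\begin{equation}\label{labels}
\Pr(y_i=(j,s)\mid u)=\frac{1+s\phi(u_{ij})}{2C'},\qquad \phi=\tfrac12\tanh .
\end{equation}
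Let $\psi=(\psi_1,\dots,\psi_D)=\nabla_u\ln\Pr(y\mid u)$. The block $\psi_i\in\R^{C'}$ depends only on $y_i$ and $u$, and it vanishes outside coordinate $j_i$. It satisfies $\|\psi_i\|\le1$ and $\E[\psi_i\mid u]=0$.

Fix a protocol. After padding, it has $R=W+1$ rounds. In round $r$ the workers produce a block $A_r$ of messages, which includes the public coins if $r=1$. Then, if $r\le W$, the server sends one bit. Let $\Pi_r$ be the transcript after round $r$. Multiplying the conditional densities of the messages shows that the density of $\Pi_r$ given $(V,\theta,y)$ has the form
\begin{equation}\label{rect}
h_1(\Pi_r,y)\,h_2(\Pi_r,V),
\end{equation}
where $h_1$ is itself a product of one factor per worker. Define
\begin{equation}
L_r(u)=\sum_y\Pr(y\mid u)h_1(\Pi_r,y),\qquad b_r=\nabla\ln L_r(u),\qquad \Delta_r=b_r-b_{r-1}.
\end{equation}
Three facts follow from (\ref{rect}).
\begin{enumerate}
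\item Given $(V,\Pi_r)$, the density of $\theta$ with respect to $\pi$ is $p_r(\theta)\propto L_r(V\theta)$. The gradient of $\ln L_r(V\theta)$ in $\theta$ is $X_r=V^Tb_r$.
\item $b_r=\E[\psi\mid V,\theta,\Pi_r]$. Hence $b_r$ is a martingale, $b_0=0$ and $\|b_r\|\le\sqrt D$.
\item Given $(V,\theta,\Pi_{r-1})$, the law of $A_r$ depends only on $(u,\Pi_{r-1})$. The increment $\Delta_r$ is a function of $(u,\Pi_{r-1},A_r)$.
\end{enumerate}

\subsection{Analysis of the Risk Bound}
Privacy enters the analysis of this instance through one lemma.

\begin{lemma}\label{l:priv}
Let $i\notin\mathcal J\subseteq\{1,\dots,D\}$ and $Z=(V,\theta,\Pi,y_{\mathcal J})$. There is an event $\cB_i$, determined by $(u,\Pi,y_{\mathcal J})$ and of probability at most $3(\eps/C)^4$, outside which
\begin{equation}
\|\E[\psi_i\mid Z]\|^2\le\frac{49\eps^2}{C'},\qquad \E[\psi_i\psi_i^T\mid Z]\preceq\frac8{C'}I .
\end{equation}
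In particular, $\E\|b_R\|^2\le c_0\Lambda$ for a universal constant $c_0\ge1$.
\end{lemma}
\begin{proof}See Appendix \ref{app:priv}.\end{proof}

The total Fisher information $\E\|X_R\|^2$ is too coarse to give the exponent $1/6$. The server can spend its downlink on one direction, which makes the Fisher information large although little is learned. We therefore discard such directions as they arise.

\begin{Def}
(Observer) An observer sees $V$ and the transcript as it is produced. It has its own coins and sends nothing. It keeps a subspace $S\subseteq\R^d$, initially $\{0\}$. Before each round and after the last one, it has finitely many opportunities to add a vector to $S$ or to stop for good. Let $S_r$ be its subspace when round $r$ begins, and let $I_r$ indicate that it has not yet stopped at that time. Its \emph{residual information} is
\begin{equation}
\cF=\sum_{r=1}^R\E\Big[I_r\big\|P_{(S_r+\R\theta)^\perp}V^T\Delta_r\big\|^2\Big].
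\end{equation}
\end{Def}

\begin{lemma}\label{l:vt}
(Adaptive van Trees inequality) If the final subspace $S$ of an observer always has dimension at most $d'\le d/2$, then
\begin{equation}
\E\|P_S\theta\|^2\le\frac{4d'}{d}+\frac{4\cF}{d^2}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:vt}.\end{proof}

Each term of $d_0$ comes from one part of the next lemma.

\begin{lemma}\label{l:info}
Suppose that $\max\{\Lambda,10^5\}\le d\le D$. Then:
\begin{enumerate}
\item[(i)] $\E\|X_R\|^2\lesssim\Lambda d+\eps^2D^2/K$.
\item[(ii)] $\E\|P_{\theta^\perp}X_R\|^2\lesssim\Lambda d+\tau D$.
\item[(iii)] Some observer keeps $\dim S\le d/100$, stops with probability at most $1/12$, and has $\cF\lesssim\lambda\Lambda d+\tau\eps^2D^2/d$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:info}.\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{a1} and \ref{a2},
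\begin{equation}
\alpha^\star\gtrsim\max\{1,\lambda\Lambda,d_0\}^{-1/2}\ge\Phi/\sqrt\lambda .
\end{equation}
The bound holds even if $f$ is restricted to softmax cross-entropy with logits linear in $w$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\subsection{Discussion}
The hard instance is a small trainable layer on top of a large frozen feature map. Its size is essential: a model that can be described in $W$ bits can simply be downloaded. The theorem says that, in the worst case, no encoding of intermediate results is a cheap substitute for that download. Privacy here is information-theoretic, so protocols that rely on computational assumptions are not covered.

\section{Label-Private Splitting with Scalar Replies}\label{alg}
\subsection{Preliminary}
All protocols run $T$ steps of projected subgradient descent at the server, starting from $w_1=0$, and output the average iterate. They differ only in the direction $\hat g_t$. Suppose that $\E\|\hat g_t\|^2\le G^2$ and that the step size is $1/(G\sqrt T)$. The usual telescoping of $\|w_t-w^\ast\|^2$ gives $\sum_t\E\ip{\hat g_t}{w_t-w^\ast}\le G\sqrt T$ for a minimizer $w^\ast$. By convexity,
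\begin{equation}\label{sgd}
\E F(\hat w)-F(w^\ast)\le\frac G{\sqrt T}+\frac2T\sum_{t=1}^T\E\big\|\nabla F(w_t)-\E[\hat g_t\mid\text{past}]\big\|.
\end{equation}
At step $t$ we write $g_{ic}=\nabla f(x_i,c;w_t)$.

\subsection{Sign Queries}
A \emph{sign query} takes vectors $\tilde g_{ic}$ of norm at most $1$ and a public minibatch $\mathcal M$ of size $m$. The server draws $\xi\sim\cN(0,I_d)$ and independent $\xi_{ic}\sim\cN(0,1)$, and computes
\begin{equation}
a_{ic}=\operatorname{sign}\Big(\ip{\tilde g_{ic}}{\xi}+\sqrt{1-\|\tilde g_{ic}\|^2}\,\xi_{ic}\Big).
\end{equation}
It sends the $Cm$ bits with $i\in\mathcal M$. Each worker with samples in $\mathcal M$ adds up its own bits $a_{i,y_i}$, adds $\cN(0,\sigma^2)$ noise, and returns the result. The \emph{answer} $\omega$ is the sum of the replies divided by $m$. A worker thus performs one look-up and one addition per sample. The standard identities for signs of Gaussian variables give, for $i\ne i'$,
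\begin{equation}\label{sign}
\E[a_{ic}\xi]=\sqrt{2/\pi}\,\tilde g_{ic},\qquad
\E[a_{ic}a_{i'c'}]=\tfrac2\pi\arcsin\ip{\tilde g_{ic}}{\tilde g_{i'c'}}.
\end{equation}
Throughout we set
\begin{equation}\label{sigma}
\ell=\ln(2/\delta),\qquad \sigma^2=\frac{72\ell^2Tm}{\eps^2D}.
\end{equation}

\subsection{Overall Framework}
\emph{Protocol A (randomized labels).} Take $T=D$ and draw public, independent, uniform indices $i_t$. Suppose that step $t$ is the $j$-th use of $i=i_t$, and let $\beta=\tanh(\eps2^{-j-1})$. The owner sends independent signs $(z_c)_c$, with mean $\beta$ for $c=y_i$ and mean $0$ otherwise. The server uses $\hat g_t=\beta^{-1}\sum_cz_cg_{ic}$. No downlink is needed. This is an empirical-risk counterpart of the rate in \cite{chua}.

\emph{Protocol B (soft labels).} As in \cite{semi}, the server keeps a distribution $q_i$ over the classes of each sample and trains on these distributions. Here it corrects all of them from a single scalar per step. Algorithm \ref{alg:B} gives the details. Its parameters are
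\begin{equation}\label{parB}
d_1=\min\Big\{\sqrt{\tau D},\Big(\frac{\tau\eps^2D^2}K\Big)^{1/3},\frac{\eps D}{\sqrt K}\Big\},\quad
T=\lfloor d_1\rfloor,\quad m=\min\Big\{D,\Big\lfloor\frac{\tau D}T\Big\rfloor\Big\}.
\end{equation}

\begin{algorithm}[t]
\caption{Gradient Directions in Protocol B}\label{alg:B}
\begin{algorithmic}[1]
\STATE Initialize $q_{ic}=1/C$
\FOR{$t=1$ to $T$}
\STATE Set $\hat g_t=\frac1D\sum_{i,c}q_{ic}g_{ic}$
\STATE Make a sign query with $\tilde g_{ic}=g_{ic}$ on a uniform $m$-subset of all samples
\STATE Set $\hat\rho=\omega-\frac1D\sum_{i,c}q_{ic}a_{ic}$
\STATE Multiply every $q_{ic}$ by $\exp(\hat\rho a_{ic})$ and normalize each $q_i$
\STATE Take a projected step along $-\hat g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Protocol C (whitened queries).} Protocol B can collect noise from all $K$ workers in each step. Protocol C queries one worker, after shrinking the directions in which that worker's gradient can be large. Put
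\begin{equation}\label{parC}
\mu=\frac1{d_0},\qquad m=\min\Big\{\frac DK,\Big\lfloor\frac{\tau D}{d_0}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{\tau D}m\Big\rfloor .
\end{equation}
In each step, choose a uniform worker $k$ and a uniform $m$-subset of its samples. The server computes
\begin{equation}
\Sigma=\frac KD\sum_{i\text{ owned by }k}\ \sum_cg_{ic}g_{ic}^T,\qquad M=\mu(\Sigma+\mu I)^{-1}.
\end{equation}
It makes a sign query with $\tilde g_{ic}=M^{1/2}g_{ic}$ and uses $\hat g_t=\sqrt{\pi/2}\;\omega\,(I-M)M^{-1/2}\xi$.

If $d_1<1$ in Protocol B, or $d_0<1$ in Protocol C, the server just outputs $0$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a1} and \ref{a2}, Protocols A, B and C are $(\eps,\delta)$-label private and use at most $W$ downlink bits. In every dimension, their expected excess risks are respectively
\begin{equation}
O\big(\Lambda^{-1/2}\big),\qquad O\big(\ell\,d_1^{-1/2}\big),\qquad O\big(\sqrt C\,\ln(D/\delta)\,d_0^{-1/2}\big).
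\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\section{Trade-off between Downlink and Accuracy}\label{trade}
The output $0$ has excess risk at most $1$, and $d_1\ge K^{-1/3}d_0$. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give the following.

\begin{corollary}\label{cor}
Under Assumptions \ref{a1} and \ref{a2},
\begin{equation}
\frac{\Phi}{\sqrt{\ln(2C/\eps)}}\ \lesssim\ \alpha^\star\ \lesssim\ \min\{K^{1/6},\sqrt C\}\,\ln(D/\delta)\,\Phi .
\end{equation}
Moreover, for all $K$ and $C$:
\begin{enumerate}
\item[(a)] If $\tau\le\eps^4D/C^2$ or $K\ge C^2/\eps^2$, then the better of Protocol A and the output $0$ is minimax optimal up to a factor $O(\sqrt\lambda)$.
\item[(b)] If $\tau\ge\eps D/\sqrt K$, then $\alpha^\star$ equals $\max\{1,\Lambda,\eps D/\sqrt K\}^{-1/2}$ up to logarithmic factors, however large $\tau$ is.
\item[(c)] There is a universal $c>0$ such that worst-case excess risk $\alpha\le c\max\{1,\lambda\Lambda\}^{-1/2}$ requires
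\begin{equation}\label{bits}
W\gtrsim C\max\Big\{\frac1{\alpha^4},\ \frac1{\alpha^6\eps^2D}\Big\}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), either condition gives $d_0\le\Lambda$. In (b), $d_0=d_1=\eps D/\sqrt K$. In (c), Theorem \ref{thm:lower} forces $d_0\gtrsim\alpha^{-2}$, and (\ref{bits}) follows from (\ref{params}).
\end{proof}

For $K=1$, and suppressing logarithms and the cap at $1$, the trade-off has four regimes.
\begin{center}
\begin{tabular}{c|c|c}
Passes $\tau$ & Excess risk & Limiting factor\\ \hline
up to $\eps^4D/C^2$ & $\sqrt C/(\eps\sqrt D)$ & same as sharing randomized labels\\
$\eps^4D/C^2$ to $\eps^4D$ & $(\tau D)^{-1/4}$ & downlink\\
$\eps^4D$ to $\eps D$ & $(\tau\eps^2D^2)^{-1/6}$ & downlink and privacy noise\\
beyond $\eps D$ & $(\eps D)^{-1/2}$ & same as a curator with the model
\end{tabular}
\end{center}
Suppose that $\eps$ and $C$ are fixed. The number of passes at which splitting starts to help then grows linearly with $D$. For a single worker, the last regime begins at $W=\eps CD^2$. Finally, (\ref{bits}) divided by the total downlink rate bounds the training time from below. Pipelining can overlap this traffic with computation, but cannot remove it.

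\section{Conclusion}\label{con}
For convex Lipschitz losses and $\eps\le1$, we related the accuracy of label-private split training to its downlink. The characterization is tight up to logarithmic factors when the number of workers or the number of classes is bounded. Below an explicit threshold, keeping the labels on the workers gives essentially no worst-case advantage over sharing randomized labels. Above it, one-bit queries and scalar replies attain the optimal trade-off in those two cases. When both $K$ and $C$ grow, a gap of at most $\min\{K^{1/6},\sqrt C\}$ remains at intermediate budgets. We have not treated $\eps>1$, workers of unequal size, or privacy of the features.

\begin{appendices}
\section{Proof of Lemma \ref{l:priv}}\label{app:priv}
Condition on $(V,\theta,y_{\mathcal J})$. Let $\nu_c$ be the law of $\Pi$ given also $y_i=c$, and let $\nu$ be its law without this condition. The labels are conditionally independent, so $\nu_c$ and $\nu$ satisfy the $(\eps,\delta)$ inequality in both directions. By Bayes' rule,
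\[
\varrho_c:=\frac{d\nu_c}{d\nu}=\frac{\Pr(y_i=c\mid Z)}{\Pr(y_i=c\mid u)}.
\]
By (\ref{rect}), this ratio depends only on $(u,\Pi,y_{\mathcal J})$.

For $G=\{\varrho_c>e^{2\eps}\}$ we have $e^{2\eps}\nu(G)\le\nu_c(G)\le e^\eps\nu(G)+\delta$, so $\nu(G)\le\delta/\eps$. For $G=\{\varrho_c<e^{-2\eps}\}$ we have $\nu(G)\le e^\eps\nu_c(G)+\delta\le e^{-\eps}\nu(G)+\delta$, so $\nu(G)\le2\delta/\eps$. Let $\cB_i$ be the union of these events over $c$. Then $\Pr(\cB_i)\le3C\delta/\eps\le3(\eps/C)^4$.

Outside $\cB_i$ we have $|\varrho_c-1|\le7\eps$. Recall that $\Pr(j_i=j\mid u)=1/C'$ and $\E[\psi_i\mid u]=0$. Hence each coordinate of $\E[\psi_i\mid Z]$ is at most $7\eps/C'$ in absolute value. The matrix $\psi_i\psi_i^T$ is diagonal, and its $j$-th entry has conditional mean at most $\Pr(j_i=j\mid Z)\le e^2/C'$. This proves both bounds. Taking $\mathcal J=\emptyset$ and using $\|\psi_i\|\le1$ on $\cB_i$ gives the last claim.

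\section{Proof of Lemma \ref{l:vt}}\label{app:vt}
At any moment, let $X$ be the current value of $X_r$, let $P=P_{(S+\R\theta)^\perp}$, and let $I$ indicate that the observer has not stopped. We track $\Psi=\E[I\|PX\|^2]$, which starts at $0$ and is nonnegative.

The increment $\Delta_r$ has mean zero given $\theta$ and the observer's view before round $r$. So round $r$ increases $\Psi$ by exactly the $r$-th term of $\cF$. Stopping cannot increase $\Psi$.

Adding a new vector amounts to adding a unit vector $\nu\perp S$ determined by the view. This removes the direction $P\nu$ from the range of $P$. Since $\|P\nu\|\le1$, it lowers $\|PX\|^2$ by at least $\ip{P\nu}{X}^2$. Summing over all additions gives
\begin{equation}\label{drops}
\E\sum_{\text{additions}}\ip{P\nu}{X}^2\le\cF .
\end{equation}

Consider one addition, and condition on the view and on $P_S\theta$. Then $z=P_{S^\perp}\theta$ lies on a sphere of radius $\varrho\le1$ in $S^\perp$, where $k=\dim S^\perp\ge d/2$. Its density on this sphere is proportional to $p_r$. The function $x=\ip\nu z=\ip\nu\theta$ has spherical gradient $P\nu$, with $\|P\nu\|^2=1-x^2/\varrho^2$. Its spherical Laplacian is $-(k-1)x/\varrho^2$. Hence the vector field $xP\nu$ has divergence $1-kx^2/\varrho^2$. Integration by parts on the sphere gives, under this conditioning,
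\[
k\,\E x^2\le k\,\E\frac{x^2}{\varrho^2}=1+\E\big[x\ip{P\nu}X\big]\le1+\frac k2\E x^2+\frac1{2k}\E\ip{P\nu}X^2 .
\]
Therefore $\E\ip\nu\theta^2\le4/d+4\,\E\ip{P\nu}X^2/d^2$. The added unit vectors form an orthonormal basis of the final subspace, and there are at most $d'$ of them. Summing and using (\ref{drops}) proves the lemma.

\section{Proof of Lemma \ref{l:info}}\label{app:info}
We use the Donsker--Varadhan inequality $\E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^Y$. Worker messages are independent of $V$ given $y$ and the past. The chain rule therefore gives
\begin{equation}\label{mi}
I(V;\Pi\mid y)\le W,\qquad I(V;\Pi\mid y,\theta,u)\le W .
\end{equation}

\subsection{Part (i)}
Let a superscript $(k)$ select the rows belonging to worker $k$. Then $X_R=\sum_kX^{(k)}$, where $X^{(k)}=\E[V^{(k)T}\psi^{(k)}\mid V,\theta,\Pi]$. By (\ref{rect}), the workers' label blocks are independent given $(V,\theta,\Pi)$. They are also independent given $(V,\theta)$. So, for $k\ne k'$,
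\[
\E\ip{X^{(k)}}{X^{(k')}}=\E\ip{V^{(k)T}\psi^{(k)}}{V^{(k')T}\psi^{(k')}}=0 .
\]
Lemma \ref{l:priv} with $\mathcal J=\emptyset$ gives $\|b_R^{(k)}\|^2\lesssim\Lambda/K+\sum_i1_{\cB_i}$, where the sum runs over the samples of worker $k$. The standard bound for Gaussian matrices gives $\E\|V^{(k)}\|^4\lesssim(CD/K+d)^2$. By Cauchy--Schwarz on each $\cB_i$,
\[
\E\|X^{(k)}\|^2\le\E\big[\|V^{(k)}\|^2\|b_R^{(k)}\|^2\big]\lesssim\Big(\frac{CD}K+d\Big)\frac\Lambda K .
\]
Summing over $k$ proves (i).

\subsection{Part (ii)}
In this part, every conditional expectation and every information quantity is also conditioned on $(\theta,u)$. Choose an orthonormal basis $o_1,\dots,o_{d-1}$ of $\theta^\perp$ and put $z^l=Vo_l$. Given $(\theta,u)$, these are independent standard Gaussian vectors, independent of $y$. By (\ref{mi}),
\begin{equation}\label{cols}
\sum_lI(z^l;\Pi)\le I(z^1,\dots,z^{d-1};\Pi)\le W .
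\end{equation}
Also $\|P_{\theta^\perp}X_R\|^2=\sum_l\ip{z^l}{b_R}^2$.

Fix $l$ and write $z^l=z=(z_1,\dots,z_D)$ with $z_i\in\R^{C'}$. By (\ref{rect}), $z$ and $y$ remain independent given $\Pi$. Define
\[
\bar z_i=\E[z_i\mid\Pi,z_{<i}],\qquad\bar\psi_i=\E[\psi_i\mid\Pi,y_{>i}],\qquad\chi_i=\ip{z_i-\bar z_i}{\psi_i-\bar\psi_i},
\]
and let $Y=\ip z\psi$. The variable $\chi_i$ has mean zero given $(\Pi,z,y_{>i})$, and also given $(\Pi,z_{<i},y)$. Thus $\chi_i$ is orthogonal in $L^2$ to the following variables:
\begin{itemize}
\item $\ip z{b_R}=\E[Y\mid\Pi,z]$;
\item $\chi_{i'}$ and $\ip{z_{i'}}{\psi_{i'}}$ for $i'\ne i$;
\item both terms of $\ip{z_i}{\psi_i}-\chi_i=\ip{z_i}{\bar\psi_i}+\ip{\bar z_i}{\psi_i-\bar\psi_i}$.
\end{itemize}
The two terms in the last item are also orthogonal to each other. It follows that $\E[Y\chi_i]=\E\chi_i^2$. Bessel's inequality now gives $\E\ip z{b_R}^2+\sum_i\E\chi_i^2\le\E Y^2=\sum_i\E\ip{z_i}{\psi_i}^2$. Consequently,
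\begin{equation}\label{bessel}
\E\ip z{b_R}^2\le\sum_i\E\big[\ip{z_i}{\bar\psi_i}^2+\ip{\bar z_i}{\psi_i-\bar\psi_i}^2\big]
\le\sum_i\E\big[\ip{z_i}{\bar\psi_i}^2+\ip{\bar z_i}{\psi_i}^2\big].
\end{equation}

Let $\kappa_i$ be the relative entropy of the law of $z_i$ given $(\Pi,z_{<i})$ with respect to $\cN(0,I)$. Then $\sum_i\E\kappa_i=I(z;\Pi)$. The Donsker--Varadhan inequality gives, for every fixed $x$,
\[
\|\bar z_i\|^2\le2\kappa_i,\qquad \E[\ip{z_i}x^2\mid\Pi,z_{<i}]\le(4\kappa_i+2)\|x\|^2 .
\]
Apply Lemma \ref{l:priv} with $\mathcal J=\{i+1,\dots,D\}$. Outside $\cB_i$, the $i$-th summand of (\ref{bessel}) contributes at most
\[
\frac{49\eps^2}{C'}(4\E\kappa_i+2)+\frac{16}{C'}\E\kappa_i .
\]
Both $\ip{z_i}{\bar\psi_i}$ and $\ip{\bar z_i}{\psi_i}$ are conditional expectations of $\ip{z_i}{\psi_i}$, given information that determines $\cB_i$. Moreover $\E\ip{z_i}{\psi_i}^4\le3$. So, after averaging over $(\theta,u)$, the contribution of $\cB_i$ is at most $2\sqrt{3\Pr(\cB_i)}\lesssim\eps^2/C$.

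Hence $\E\ip z{b_R}^2\lesssim\Lambda+I(z;\Pi)/C$. Summing over $l$ and using (\ref{cols}) gives $\Lambda d+W/C=\Lambda d+\tau D$, up to a constant.

\subsection{Part (iii)}
\emph{The observer.} Set
\[
N=\lfloor d/200\rfloor,\qquad\Lambda_0=\min\{c_0\Lambda,D\},\qquad J=\lfloor ND/(3\Lambda_0)\rfloor .
\]
Then $\E\|b_R\|^2\le\Lambda_0$ and $1\le ND/(6\Lambda_0)\le J\le NC/\eps^2$. Before round $r$, the observer makes $J$ independent trials. A trial has four steps.
\begin{enumerate}
\item Draw $\theta'$ from $p_{r-1}$ and put $u'=V\theta'$.
\item Draw $A'$ from the law of $A_r$ given $u=u'$ and $\Pi_{r-1}$. Compute the corresponding increment $\Delta'$.
\item Accept with probability $\|\Delta'\|^2/(4D)\le1$.
\item On acceptance, add $\theta'$ and $V^T\hat\Delta$ to $S$, where $\hat\Delta=\Delta'/\|\Delta'\|$.
\end{enumerate}
The observer stops after $N$ acceptances, so $\dim S\le2N\le d/100$. Given its view before a trial, $(\theta',\Delta')$ has the same law as $(\theta,\Delta_r)$. The expected number of acceptances is therefore at most $J\,\E\|b_R\|^2/(4D)\le N/12$. By Markov's inequality, the observer stops with probability at most $1/12$.

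Define
\[
\Gamma=\sum_{\text{accepted trials}}\big\|P_{(S+\R\theta')^\perp}V^T\hat\Delta\big\|^2,
\]
where $S$ is the subspace just before the trial. Consider one trial preceding round $r$. Let $S$ be the subspace before it, and let $I$ indicate that it is run. By the equality of conditional laws, its expected contribution to $\Gamma$ is
\[
\frac1{4D}\E\Big[I\big\|P_{(S+\R\theta)^\perp}V^T\Delta_r\big\|^2\Big].
\]
Since $I\ge I_r$ and $S\subseteq S_r$, summing over trials and rounds gives
\begin{equation}\label{FG}
\cF\le\frac{4D}J\,\E\Gamma\lesssim\frac\Lambda d\,\E\Gamma .
\end{equation}

\emph{A reference law.} Let $\mathcal A$ be the set of accepted trials, listed in order, and let $(\theta'_t,A'_t)$ be their draws. Then $\Gamma$ is a function of $(V,\Pi,\mathcal A,(\theta'_t,A'_t)_t)$. Let $\mathbb P$ be the law of this tuple. Under $\mathbb P$, given the other entries, the $A'_t$ are independent. Each has the law in step 2 reweighted by $\|\Delta'\|^2$. This kernel depends on $V$ only through $V\theta'_t$.

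Define a second law $\mathbb Q$ as follows.
\begin{itemize}
\item $V$ and $\Pi$ have their true marginal laws, but are independent.
\item $\mathcal A$ is uniform among the sets of at most $N$ of the $JR$ trials. There are at most $(JR+1)^N$ such sets.
\item The $\theta'_t$ are independent with law $\pi$.
\item The $A'_t$ are drawn from the same kernels as under $\mathbb P$. Where a kernel is undefined, we set $\hat\Delta_t=0$.
\end{itemize}

Under $\mathbb Q$, condition on $\Pi$, $\mathcal A$ and all $\theta'_t$. Expose in order
\[
V\theta'_1,\ A'_1,\ V^T\hat\Delta_1,\ V\theta'_2,\ A'_2,\ V^T\hat\Delta_2,\ \dots
\]
Each multiplication by $V$ or $V^T$ is in a direction determined by what has already been exposed. In suitable orthonormal bases, it exposes at most one further column or row of the unexposed Gaussian block. Put $S^0=\operatorname{span}(\theta'_{\le t})$ and $U=\operatorname{span}(\hat\Delta_{<t})$. By induction, just before $V^T\hat\Delta_t$ is exposed, $P_{U^\perp}VP_{(S^0)^\perp}$ is conditionally a standard Gaussian matrix between these two complements.

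The subspace $S+\R\theta'_t$ is known at that time, and it contains both $S^0$ and $V^TU$. Therefore
\[
P_{(S+\R\theta'_t)^\perp}V^T\hat\Delta_t
=P_{(S+\R\theta'_t)^\perp}\big(P_{U^\perp}VP_{(S^0)^\perp}\big)^T\hat\Delta_t
\]
is conditionally a centered Gaussian vector with covariance at most $I$. It follows that $\E_{\mathbb Q}e^{\Gamma/4}\le2^{Nd/2}$, and so
\begin{equation}\label{dv}
\E_{\mathbb P}\Gamma\le4\,\mathrm{KL}(\mathbb P\|\mathbb Q)+2Nd .
\end{equation}

\emph{The relative entropy.} Suppose that $p_{\max}=p_{\max}(V)\ge1$ bounds all the densities $p_r$. Under $\mathbb P$, given $(V,\Pi)$, the density of $(\mathcal A,(\theta'_t)_t)$ with respect to counting measure and powers of $\pi$ is at most $p_{\max}^N$. This is because all acceptance and rejection probabilities are at most $1$. The $A'_t$ contribute nothing to the relative entropy. Hence
\begin{equation}\label{kl}
\mathrm{KL}(\mathbb P\|\mathbb Q)\le I(V;\Pi)+N\ln(JR+1)+N\,\E\ln p_{\max}.
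\end{equation}

By (\ref{mi}) and $\tau\ge1$, the first term is at most $H(y)+W\le2W$. Since $\ln R\le\ln d+R/d$ and $J\le dC/\eps^2$, the second term is $O(W+\lambda d^2)$.

For the third term, note that $\ln p_r$ is Lipschitz with constant $H_0=\sqrt D\|V\|$. A spherical cap of Euclidean radius $\varrho\le1$ has $\pi$-measure at least $(\varrho/3)^d$. Since $p_r$ integrates to $1$, we get $\ln p_r\le H_0\varrho+d\ln(3/\varrho)$. Choosing $\varrho=d/(d+H_0)$ shows that we may take
\[
\ln p_{\max}=d+d\ln(3+3H_0/d).
\]
We have $\E H_0\le2D\sqrt C$ because $d\le D$, and $D/d\le C/\eps^2$ because $d\ge\Lambda$. Jensen's inequality gives $\E\ln p_{\max}\lesssim\lambda d$.

Now (\ref{dv}) and (\ref{kl}) give $\E\Gamma\lesssim W+\lambda d^2$. Substituting in (\ref{FG}) and using $\Lambda W=\tau\eps^2D^2$ proves (iii).

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $d=\lceil c_1\max\{1,\lambda\Lambda,d_0\}\rceil$, where $c_1\ge320^2$ is a large universal constant. We show that $\alpha^\star\gtrsim d^{-1/2}$.

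\emph{Case 1: $D\ge320^2d$.} Use the instance of Section \ref{lower}. Given $(V,\Pi)$, the output $\hat w$ is independent of $(\theta,y)$, so an observer can sample it.

Suppose first that $d_0=\eps D/\sqrt K$ or $d_0=\sqrt{\tau D}$. Take the observer that adds nothing during the protocol. Its residual information is $\E\|P_{\theta^\perp}X_R\|^2$, and we apply part (i) or part (ii) of Lemma \ref{l:info}. Otherwise, take the observer of part (iii). In each case $\cF\lesssim d^2/c_1$, so $\cF\le d^2/40$ when $c_1$ is large.

Let the observer finally add $\hat w$, unless it has stopped. This does not change $\cF$. Lemma \ref{l:vt} gives
\begin{equation}\label{overlap}
\E\ip{\hat w}\theta^2\le\frac1{12}+\frac{4(d/100+1)}d+\frac1{10}\le\frac14 .
\end{equation}

Put $g=\frac1D\sum_is_i\bar v_{ij_i}$. Then
\begin{equation}\label{decomp}
F(w)=\ln C-\tfrac12\ip gw+\Omega(w),\qquad
\Omega(w)=\frac1D\sum_i\ln\Big(1+\frac2C\sum_j\big(\cosh\tfrac{\ip{\bar v_{ij}}w}2-1\big)\Big)\ge0 .
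\end{equation}
Since $\cosh(x/2)-1\le0.13x^2$ for $|x|\le1$, we have $\E\,\Omega(\theta)\le1/d$.

Given $\theta$, the vector $g$ is an average of $D$ independent unit vectors with mean $\kappa\theta$. Here $\kappa=\E[\phi(v_1)v_1/\|v\|]$ for $v\sim\cN(0,I_d)$. The integrand is nonnegative. Restrict it to $1\le|v_1|\le2$, and apply Jensen's inequality to the other coordinates. This gives
\[
\kappa\ge\frac{0.27\cdot0.38}{\sqrt{d+3}}\ge\frac1{20\sqrt d}.
\]
Also $\E\|g-\kappa\theta\|\le D^{-1/2}$. By (\ref{overlap}) and (\ref{decomp}),
\[
\E[F(\hat w)-F(\theta)]\ge\frac\kappa2\big(1-\E\ip{\hat w}\theta\big)-\frac1{\sqrt D}-\frac1d\ge\frac1{160\sqrt d}.
\]
Some realization of $(V,y)$ therefore has at least this expected excess risk.

\emph{Case 2: $D<320^2d$.} It suffices to prove $\alpha^\star\gtrsim D^{-1/2}$. We use the standard coordinate-wise construction \cite{labeldp,semi}. Work in $\R^D$. Let $\bar v_{i1}$ be the $i$-th basis vector, let $\bar v_{ij}=0$ for $j>1$, and let $y_i=(1,s_i)$ with independent uniform signs. Formula (\ref{decomp}) holds with $g=s/D$.

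Let $t$ be the total variation distance between the laws of $\Pi$ given $s_i=1$ and given $s_i=-1$. Apply the privacy inequality to an optimal event and, in the other direction, to its complement. Adding the two gives $1+t\le e^\eps(1-t)+2\delta$. Since $\eps\le1$ and $\delta\le1/32$, we get $t\le0.49$. Thus
\[
\E\big(\E[s_i\mid\Pi]\big)^2\le\E\big|\E[s_i\mid\Pi]\big|=t\le0.49,
\]
and so $\E\ip s{\hat w}\le0.7\sqrt D$. Comparison with $w=s/\sqrt D$ shows that the expected excess risk is at least $0.15/\sqrt D-0.13/D\ge0.02/\sqrt D$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Protocol A}
The $j$-th report on a label changes by a likelihood ratio of at most $(1+\beta)/(1-\beta)=\exp(\eps2^{-j})$ when that label changes. By composition, the protocol is $(\eps,0)$-label private.

The direction $\hat g_t$ is unbiased. Since $\E z_cz_{c'}=0$ for $c\ne c'$, its second moment given the indices and the past is at most $C\beta^{-2}\lesssim C4^j/\eps^2$. The count $j-1$ is binomial with parameters $(t-1,1/D)$, so $\E4^j\le4(1+3/D)^D\le4e^3$. Now (\ref{sgd}) gives excess risk $O(\sqrt C/(\eps\sqrt D))$.

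\subsection{Privacy and Downlink of Protocols B and C}
Both (\ref{parB}) and (\ref{parC}) give $D/2\le Tm\le\tau D$. The downlink is therefore $CTm\le W$.

In both protocols, the number of queries containing a given sample is binomial with mean $\bar n=Tm/D\ge1/2$. A Chernoff bound shows that it exceeds $2\bar n+\ell$ with probability at most $e^{-\ell}=\delta/2$. Note that $2\bar n+\ell\le4\ell\bar n$.

Fix minibatches for which this count is at most $4\ell\bar n$. Changing the label affects at most that many replies, each by at most $2$, whatever bits the server sends. We use the following result of \cite{zcdp}. An adaptive composition of $n$ Gaussian mechanisms with sensitivity $2$ and variance $\sigma^2$ is $(\gamma+2\sqrt{\gamma\ln(1/\delta')},\delta')$-DP for every $\delta'>0$, where $\gamma=2n/\sigma^2$. By (\ref{sigma}), $\gamma\le\eps^2/(9\ell)$. Taking $\delta'=\delta/2$ gives $(\eps,\delta/2)$-DP. Averaging over the minibatches proves $(\eps,\delta)$-label privacy.

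\subsection{Accuracy of Protocol B}
At step $t$ define
\[
\zeta_t=\nabla F(w_t)-\hat g_t,\qquad\rho=\frac1D\sum_i\Big(a_{i,y_i}-\sum_cq_{ic}a_{ic}\Big).
\]
Given the past, (\ref{sign}) gives $\E[\rho\xi]=\sqrt{2/\pi}\,\zeta_t$. By Bessel's inequality, $\E\rho^2\ge\frac2\pi\|\zeta_t\|^2$. Minibatch sampling and the added noise give $\E(\hat\rho-\rho)^2\le1/m+K\sigma^2/m^2$.

Consider the potential $\Psi_t=-\frac1D\sum_i\ln q_{i,y_i}$, which is nonnegative and starts at $\ln C$. Hoeffding's lemma gives $\ln\sum_cq_{ic}e^{\hat\rho a_{ic}}\le\hat\rho\sum_cq_{ic}a_{ic}+\hat\rho^2/2$. Hence
\[
\Psi_{t+1}-\Psi_t\le-\hat\rho\rho+\frac{\hat\rho^2}2=\frac{(\hat\rho-\rho)^2}2-\frac{\rho^2}2 .
\]
Summing over $t$ yields
\[
\frac1T\sum_t\E\|\zeta_t\|^2\le\frac\pi2\Big(\frac{2\ln C}T+\frac1m+\frac{K\sigma^2}{m^2}\Big).
\]
By (\ref{parB}), $m\ge T\ge d_1/2$. Also
\[
\frac{K\sigma^2}{m^2}=\frac{72\ell^2KT}{\eps^2Dm}\le72\ell^2\Big(\frac{KT}{\eps^2D^2}+\frac{2KT^2}{\tau\eps^2D^2}\Big)\le\frac{216\ell^2}{d_1}.
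\]
Since $\ln C\le\ell$ and $\|\hat g_t\|\le1$, inequality (\ref{sgd}) gives excess risk $O(\ell/\sqrt{d_1})$.

\subsection{Accuracy of Protocol C}
Condition on the past and on the chosen worker. All averages below are over that worker's samples. Let $\bar g$ be the average of $g_{i,y_i}$, and let $H$ be the average of $\tilde g_{i,y_i}\tilde g_{i,y_i}^T$. Then
\[
M^{1/2}\bar g\bar g^TM^{1/2}\preceq H\preceq M^{1/2}\Sigma M^{1/2}\preceq\mu I,\qquad\tr H\le1 .
\]
By (\ref{sign}), $\E\hat g_t=(I-M)\bar g$. The bias satisfies $\|M\bar g\|\le\|M^{1/2}\bar g\|\le\sqrt\mu$. Averaging over the worker shows that the bias relative to $\nabla F(w_t)$ is also at most $\sqrt\mu$.

Let $\bar\omega\in[-1,1]$ be the answer without the added noise, and put $x_{ii'}=\ip{\tilde g_{i,y_i}}{\tilde g_{i',y_{i'}}}$. Over all pairs, the average of $x_{ii'}$ is $\|M^{1/2}\bar g\|^2\le\mu$, and the average of $x_{ii'}^2$ is $\tr H^2\le\mu$. We use (\ref{sign}), the bound $\frac2\pi\arcsin x\le\frac2\pi x+x^2$, the fact that $x_{ii}\ge0$, and $m\le D/K$. Together they give
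\[
\E\bar\omega^2\le\frac1m+2\mu .
\]
Let $\xi_1$ be any standard Gaussian variable, possibly dependent on $\bar\omega$. Splitting at $\xi_1^2=4\ln(e/\mu)$ gives $\E[\bar\omega^2\xi_1^2]\le4\ln(e/\mu)\E\bar\omega^2+\mu$. Apply this in an eigenbasis of $M$, and use $\tr[(I-M)^2M^{-1}]\le\tr\Sigma/\mu\le C/\mu$. Since $1/\mu=d_0\le D$, we obtain
\[
\E\|\hat g_t\|^2\lesssim\frac C\mu\Big(\Big(\frac1m+\mu\Big)\ln(eD)+\frac{\sigma^2}{m^2}\Big).
\]
By (\ref{parC}), $T\ge d_0/2$ and $Tm\ge\tau D/2\ge d_0^2/2$. Also
\[
\frac{\sigma^2}{m^2T}=\frac{72\ell^2}{\eps^2Dm}\le72\ell^2\Big(\frac K{\eps^2D^2}+\frac{2d_0}{\tau\eps^2D^2}\Big)\le\frac{216\ell^2}{d_0^2}.
\]
Thus $\E\|\hat g_t\|^2/T\lesssim C\ln^2(D/\delta)/d_0$. Inequality (\ref{sgd}), with bias at most $d_0^{-1/2}$, completes the proof.
\end{appendices}

\end{document}
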